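# Notes on exact second order and $p$-order cone optimization in subexponentially many arithmetic operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A second order cone optimization problem can have a positive duality gap, and the gap can be doubly exponentially small. The general methods that settle such questions exactly need a number of operations that is exponential in the number of cones or in the number of variables.

We give a deterministic algorithm that decides feasibility, boundedness, attainment and the presence of a duality gap in $L^{O(\sqrt k)}$ arithmetic operations. Here $L$ is the bit length of the rational data and $k$ is the number of cones, a linear inequality counting as a cone. No regularity condition is assumed. Operations have unit cost, so this is not a bound on bit complexity. A randomized variant decides feasibility in $n$ variables with an expected number $L^{O(\sqrt n)}$ of operations. We also obtain a corresponding bound for $p$-order cones with rational $p>1$.

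## 1 Introduction

We study the problem

$$
\begin{array}{llrcl}
(SOCP) & \text{minimize} & f^Tx & & \\
& \text{subject to} & \|A^ix-b^i\| & \le & c_i^Tx-d_i,\quad i=1,\dots,k,\\
& & Hx & = & h,
\end{array}
$$

where $x\in\mathbf R^n$, $k\ge1$, and the norm is Euclidean. The cones may have any dimensions. A constraint in which $A^i$ has no rows is a linear inequality.

Andersen, Roos and Terlaky [3] gave instances with an infinite duality gap, with a finite positive gap, and with an unattained optimum. They proved that no gap arises when a primal and dual feasible convex quadratically constrained problem is cast in this form, and they asked which formulation is cheapest to solve. We ask how much work it takes to find out which of these situations a given instance is in.

Interior-point methods need a number of steps proportional to $\ln(1/\epsilon)$ in their worst-case bounds, and the relevant $\epsilon$ can be doubly exponentially small. Methods of real algebraic geometry decide feasibility in $L^{O(n)}$ operations [19] or in $L^{O(k)}$ operations [13]. Exact semidefinite feasibility lies in the counting hierarchy [16]. It is at least as hard as deciding the sign of an arithmetic circuit [21] and as solving simple stochastic games [6], and the second reduction needs only second order cones. Hu [14] has constructed an exact dual of $(SOCP)$ within the same class. We know of no published bound for the general problem that is subexponential in $k$ or $n$.

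Throughout, an *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. Our results are the following.

* From a strictly feasible primal-dual pair whose norm and inverse distance to the boundary are $O(R)$, the gap can be reduced to $\epsilon$ in $N^{O(1)}(k+\log\log(R/\epsilon))^{O(\sqrt k)}$ operations. Here $N$ is the total dimension of the cones, and the data may be real (Theorem 2.2).
* For rational data, feasibility, boundedness, attainment and the presence of a gap can be decided in $L^{O(\sqrt k)}$ operations, with no further assumption (Theorem 2.3).
* For rational data, feasibility can be decided in an expected number $L^{O(\sqrt n)}$ of operations (Corollary 2.1).

The bounds of [13, 19] also hold for bit operations, whereas ours do not. Our intermediate numbers can be exponentially long.

The paper is organized as follows. Section 2 begins with two examples. It then attaches two positive scales to each cone, shows that a guess of the scales can be tested quickly, and searches for a good guess. Section 3 treats $p$-order cones.

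## 2 Exact solution

The dual of $(SOCP)$ is

$$
\begin{array}{lll}
(SOCD) & \text{maximize} & \sum_i\big((b^i)^Tz^i+d_iw_i\big)+h^Tv\\
& \text{subject to} & \sum_i\big((A^i)^Tz^i+c_iw_i\big)+H^Tv=f,\\
& & \|z^i\|\le w_i,\quad i=1,\dots,k.
\end{array}
$$

Up to the sign of the objective, this is again a problem of the form $(SOCP)$ with $k$ cones. Optimal values are taken in $[-\infty,\infty]$. The following known result limits how small a gap can be.

**Theorem 2.1** *Let a subset of $\mathbf R$ be defined by a first-order formula of bit length at most $S\ge2$, with integer coefficients, bounded degrees and a bounded number of quantifier blocks. Then each nonzero boundary point of the set has absolute value between $2^{-2^{S^C}}$ and $2^{2^{S^C}}$, where $C$ depends only on these two bounds.*

**Proof:** Apply quantifier elimination [4, Theorem 14.16] and Cauchy's bound for the roots of a polynomial. □

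### 2.1 A tiny gap and a value of high degree

The first example modifies one in [3]:

$$
\begin{array}{ll}
\text{minimize} & x_2\\
\text{subject to} & \sqrt{x_1^2+(x_2-\alpha_r)^2}\le x_1,\qquad |x_2-x_1|\le x_1,\\
& \alpha_0\ge\tfrac12,\qquad \alpha_{i-1}^2\le\alpha_i,\quad i=1,\dots,r.
\end{array}
$$

The first constraint forces $x_2=\alpha_r$, so the primal value is $2^{-2^r}$. The second constraint gives a dual solution of value $0$. Points with $x_2=0$ and $x_1\to\infty$ violate the first constraint by an amount tending to zero, so no dual solution is better. Hence the gap is $2^{-2^r}$.

The second example is to maximize $\sum_i x_i$ subject to $x_i^2\le p_i$, where $p_1,\dots,p_k$ are distinct primes. The optimal value has degree $2^k$ over the rationals.

A subexponential method must therefore reach exponentially many digits of accuracy, and it cannot write down minimal polynomials.

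### 2.2 Scales, centers and slacks

The notation of Sections 2.2–2.4 is independent of the data of $(SOCP)$. Let $K\subset\mathbf R^N$ be the product of the self-dual rotated cones

$$
K_i=\{(t_i,u_i,y_i)\in\mathbf R\times\mathbf R^{n_i}\times\mathbf R:\ t_i,y_i\ge0,\ \|u_i\|^2\le2t_iy_i\},\quad i=1,\dots,k.
$$

Let $\iota$ be the vector with blocks $(1,0,1)$. We are given a basis of a subspace $\mathcal L\subset\mathbf R^N$, numbers $R\ge4$ and $0<\epsilon\le1$, and vectors $x^0,s^0$ with

$$
\|x^0\|,\|s^0\|\le R,\qquad x^0-\iota/R\in K,\qquad s^0-\iota/R\in K. \tag{1}
$$

A *solution* is a pair $(x,s)$ with

$$
x\in x^0+\mathcal L,\qquad s\in s^0+\mathcal L^\perp,\qquad x,s\in K,\qquad x^Ts\le\epsilon. \tag{2}
$$

Such an $x$ minimizes $(s^0)^Tx$ over $(x^0+\mathcal L)\cap K$ up to an error $\epsilon$.

Write the blocks of $x$ as $(t_i,u_i,y_i)$ and those of $s$ as $(a_i,v_i,\lambda_i)$. Put $m=2k$ and regroup the pair as

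$$
z=(w,q,g),\qquad w=(t,\lambda)\in\mathbf R^m,\quad q=(u,v),\quad g=(a,y)\in\mathbf R^m.
$$

Then $x^Ts$ is the quadratic form $Q(z)=w^Tg+u^Tv$. We call an affine subspace $V\subset\mathbf R^{2N}$ *neutral* if it has dimension $N$ and $Q$ vanishes on $V-V$. The affine constraints in (2) define a neutral subspace.

The entries of $w$ are the *scales* of $z$. When $w>0$, we define the *centers* $\alpha,\beta$ and the *slacks* $\sigma\in\mathbf R^m$ by

$$
\alpha_i=\frac{u_i}{t_i},\qquad\beta_i=-\frac{v_i}{\lambda_i},\qquad
\sigma_i=a_i-\frac{\|v_i\|^2}{2\lambda_i},\qquad\sigma_{k+i}=y_i-\frac{\|u_i\|^2}{2t_i}.
$$

If $w>0$ and $\sigma>0$, then $x$ and $s$ are interior points of $K$. For two points with positive scales, put

$$
E(z,z')=\tfrac12\sum_{i=1}^kt_i\lambda_i'\|\alpha_i-\beta_i'\|^2\ge0.
$$

**Proposition 2.1** *If $w>0$, then $Q(z)=w^T\sigma+E(z,z)$. If $z$ and $z'$ have positive scales and lie in the same neutral subspace, then*

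$$
E(z,z')+E(z',z)=(w-w')^T(\sigma-\sigma')+E(z,z)+E(z',z'). \tag{3}
$$

**Proof:** Substitution gives $x^Ts'=\sum_i(t_i\sigma_i'+\lambda_i'\sigma_{k+i})+E(z,z')$. Taking $z'=z$ proves the first claim. Expanding $(x-x')^T(s-s')=0$ proves the second. □

Put $\mu=\epsilon/(2m)$. Since $x^0$ and $s^0$ are interior, the function

$$
(s^0)^Tx/\mu-\sum_i\ln\big(t_iy_i-\tfrac12\|u_i\|^2\big)
$$

has a minimizer $x^*$ on $(x^0+\mathcal L)\cap\operatorname{int}K$. Let $s^*$ have the blocks $\mu(y_i,-u_i,t_i)/(t_iy_i-\frac12\|u_i\|^2)$, evaluated at $x^*$. The optimality condition says that $s^*\in s^0+\mathcal L^\perp$. The resulting point $z^*$ satisfies

$$
\alpha^*=\beta^*,\qquad w_j^*\sigma_j^*=\mu,\quad j=1,\dots,m. \tag{4}
$$

We have $(s^0)^Tx^*+(x^0)^Ts^*=(x^0)^Ts^0+m\mu\le2R^2$. Since $\|x\|\le\iota^Tx$ on $K$, condition (1) gives $\|z^*\|\le2R^3$. Let $W$ be the least power of two with $2^W\ge2R^3/\mu$, found by repeated squaring. Then

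$$
\|z^*\|\le2^W,\qquad\mu\ge2^{-W},\qquad2^{-W}\le w_j^*\le2^W. \tag{5}
$$

Our algorithm searches for the unknown vector $w^*$.

We need two families of linear maps. For $c>0$ let $D_c(w,q,g)=(w,cq,c^2g)$. For $\theta=(\theta_i)$ with $\theta_i\in\mathbf R^{n_i}$, let $T_\theta$ fix $w$ and act by

$$
\begin{aligned}
u_i&\mapsto u_i-t_i\theta_i, & y_i&\mapsto y_i-\theta_i^Tu_i+\tfrac12t_i\|\theta_i\|^2,\\
v_i&\mapsto v_i+\lambda_i\theta_i, & a_i&\mapsto a_i+\theta_i^Tv_i+\tfrac12\lambda_i\|\theta_i\|^2.
\end{aligned}
$$

The map $T_\theta$ preserves the slacks and subtracts $\theta$ from both centers. By Proposition 2.1 it preserves $Q$ where $w>0$, and hence everywhere. The map $D_c$ multiplies the centers by $c$, and it multiplies the slacks and $Q$ by $c^2$. Thus both maps preserve neutrality. Moreover, $T_\theta T_\eta=T_{\theta+\eta}$ and $D_cT_\theta=T_{c\theta}D_c$.

### 2.3 Testing a guess of the scales

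Let $e$ be the vector of ones, and put

$$
P(w)=(w,\,0,\,e-w).
$$

After rescaling, the guess for $w^*$ will be $e$. We follow the points whose two centers agree and whose slacks are a decreasing multiple of $e-w$. The first proposition provides a Newton step for this path, with constants that do not depend on the data.

**Proposition 2.2** *Let $V$ be neutral, $\|w-e\|\le\frac12$, and $\rho=\operatorname{dist}(P(w),V)\le\frac18$. There is a unique pair $(w^+,\eta)$ such that*

$$
z^+=\big(w^+,\ (t_i\eta_i,-\lambda_i\eta_i)_i,\ e-w^+\big)\in V.
$$

*It satisfies $\|w^+-w\|\le4\rho$ and $\operatorname{dist}(P(w^+),T_\eta V)\le200\rho^2$.*

**Proof:** As $(w^+,\eta)$ varies, $\Delta z=z^+-P(w)$ ranges over a linear space of dimension $N$. Put $\Delta w=w^+-w$. Since $t_i,\lambda_i\in[\frac12,\frac32]$, we have $t_i^2+\lambda_i^2\le4t_i\lambda_i$. Therefore

$$
Q(\Delta z)=-\|\Delta w\|^2-\sum_it_i\lambda_i\|\eta_i\|^2\le-\tfrac14\|\Delta z\|^2.
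$$

This space is thus complementary to $V-V$, which proves existence and uniqueness.

Choose $f$ with $P(w)+f\in V$ and $\|f\|=\rho$. Then

$$
0=Q(\Delta z-f)\le-\tfrac14\|\Delta z\|^2+\rho\|\Delta z\|+\tfrac12\rho^2.
$$

It follows that $\|\Delta z\|\le(2+\sqrt6)\rho$, and so $\|\Delta w\|\le4\rho$ and $\|\eta\|\le7\rho$.

The nonzero entries of $T_\eta z^+-P(w^+)$ are

$$
(t_i-t_i^+)\eta_i,\quad(\lambda_i^+-\lambda_i)\eta_i,\quad(\tfrac12\lambda_i^+-\lambda_i)\|\eta_i\|^2,\quad(\tfrac12t_i^+-t_i)\|\eta_i\|^2.
$$

Its norm is at most $\|\Delta w\|\|\eta\|+3\|\eta\|^2\le200\rho^2$. □

The next proposition will show that the path is nearly straight outside $O(N)$ short stretches. Skipping straight parts of a path is an idea of Vavasis and Ye [22] for linear optimization; see also [1].

**Proposition 2.3** *For every affine subspace $V\subset\mathbf R^{2N}$ of dimension $N$ there is a set of at most $2N+2$ real numbers with the following property. Suppose that $\tau$ has distance at least $\Delta\ge1$ from this set, and that $z=(w,q,g)\in V_\tau:=D_{\exp(\tau)}V$. Then $(0,q,0)$ and $(0,0,g)$ lie within $O(\exp(-\Delta)(1+\|z\|)^2)$ of $V_\tau-V_\tau$. The implied constant is absolute.*

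**Proof:** Let $\hat V_\tau$ be the span of $\{1\}\times V_\tau$, and let $\Pi$ be the orthogonal projection onto it. Define $\Lambda(c,w,q,g)=(0,0,q,2g)$, so that $\hat V_\tau=\exp(\tau\Lambda)\hat V_0$. If the columns of $B$ form a basis of $\hat V_0$, the Cauchy–Binet formula gives

$$
G(\tau):=\det\big(B^T\exp(2\tau\Lambda)B\big)=\sum_{r=0}^{2N+2}c_r\exp(2r\tau),\qquad c_r\ge0.
$$

A change of basis multiplies $G$ by a constant. Expanding $\ln G$ to second order, in a basis that is orthonormal at $\tau$, gives

$$
(\ln G)''(\tau)=4\operatorname{tr}(\Pi\Lambda^2)-4\operatorname{tr}(\Pi\Lambda\Pi\Lambda)=4\|(I-\Pi)\Lambda\Pi\|_F^2.
$$

The same derivative is four times the variance of $r$ under the probabilities $c_r\exp(2r\tau)/G(\tau)$.

As our set we take the breakpoints of the piecewise linear function $\max_r(\ln c_r+2r\tau)$. One index $r_0$ attains this maximum throughout $[\tau-\Delta,\tau+\Delta]$. Hence $r$ has probability at most $\exp(-2|r-r_0|\Delta)$, and the variance is $O(\exp(-2\Delta))$. Thus $\nu:=\|(I-\Pi)\Lambda\Pi\|=O(\exp(-\Delta))$.

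Put $\hat z=(1,z)$. The vectors $\Lambda\hat z$ and $\Lambda^2\hat z$ lie within $\nu\|\hat z\|$ and $4\nu\|\hat z\|$ of $\hat V_\tau$, respectively. Therefore

$$
(0,0,q,0)=(2\Lambda-\Lambda^2)\hat z\quad\text{and}\quad(0,0,0,g)=\tfrac12(\Lambda^2-\Lambda)\hat z
$$

lie within $6\nu\|\hat z\|$ of $\hat V_\tau$. If $(c,z')\in\hat V_\tau$ is the nearest point to either of them, then $|c|\le6\nu\|\hat z\|$ and $z'-cz\in V_\tau-V_\tau$. This proves the claim. □

In what follows, quotients of vectors are taken entrywise.

**Proposition 2.4** *There is an absolute constant $\gamma\in(0,1)$ with the following property. Given an integer $U\ge W$ and a vector $d\in[2^{-U},2^U]^m$, one can compute in $N^{O(1)}(\log U)^2$ operations either a solution of (2), or a vector $h\ne0$ with*

$$
h^T(w^*/d-e)\le-\gamma\|h\|. \tag{6}
$$

**Proof:** *Rescaling.* Apply the map

$$
w_j\mapsto\frac{w_j}{d_j},\qquad g_j\mapsto\frac{d_jg_j}{\mu}-1,\qquad
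u_i\mapsto\sqrt{\frac{d_{k+i}}{\mu d_i}}\,u_i,\qquad v_i\mapsto\sqrt{\frac{d_i}{\mu d_{k+i}}}\,v_i. \tag{7}
$$

Its linear part divides $Q$ by $\mu$, so the affine constraints of (2) become a neutral subspace $V^0$. The slack $\sigma_j$ becomes $d_j\sigma_j/\mu-1$. Both $\alpha_i$ and $\beta_i$ are multiplied by $\sqrt{d_id_{k+i}/\mu}$.

By (4), the image of $z^*$ has scales $\omega=w^*/d$, equal centers, and slacks $e/\omega-e$. By (5), its $(q,g)$ part has norm at most $2^{4U}$.

The square roots in (7) need not be computed. If $u$, $v$ and the centers are stored in their original units, then all formulas below, including squared norms, are rational in the data.

*The procedure.* Fix a sufficiently small rational constant $\delta\le1/400$. In the error estimates below, the implied constants are absolute and independent of $\delta$. Put $\kappa=1+\delta/4$. Let $J$ be the least power of two with $\kappa^J\ge2^{4U+1}/\delta$, and put $\rho_0=\delta^3\kappa^{-2J}$. For integer *levels* $j\in[0,J]$ define

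$$
V(\theta,j)=D_{\kappa^{-j}}T_\theta V^0,\qquad\rho(w,\theta,j)=\operatorname{dist}\big(P(w),V(\theta,j)\big).
$$

Note that $T_\eta V(\theta,j)=V(\theta+\kappa^j\eta,j)$.

Suppose first that $\rho(e,0,J)>\delta$. Let $f$ be $P(e)$ minus its projection onto $V(0,J)$, and let $h$ be the $w$ part of $f$. Every $z\in V(0,J)$ satisfies $f^T(z-P(e))=-\|f\|^2$. The image of $z^*$ in $V(0,J)$ has a $(q,g)$ part of norm at most $\delta/2$. Hence

$$
h^T(\omega-e)\le-\|f\|^2+\tfrac\delta2\|f\|\le-\tfrac\delta2\|f\|,
$$

which gives (6) with $\gamma=\delta/2$.

Otherwise start from $(w,\theta,j)=(e,0,J)$ and repeat the following steps.

1. Apply Proposition 2.2 to $V(\theta,j)$, replacing $(w,\theta)$ by $(w^+,\theta+\kappa^j\eta)$, until $\rho(w,\theta,j)\le\rho_0$.
2. Let $z$ be the projection of $P(w)$ onto $V(\theta,j)$. If $\|w-e\|>\frac14$, return the slack vector of $z$ as $h$. Otherwise, if $j=0$, return the preimage of $T_{-\theta}z$ under (7).
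3. Replace $j$ by $j-l$, where $l$ is the largest power of two with $l\le j$ and $\rho(w,\theta,j-l)\le\delta$.

Each iteration begins with $\|w-e\|\le\frac14$ and $\rho\le\delta$. In Step 1 the quantity $200\rho\le\frac12$ is at least squared by each Newton step. So $O(\log J)$ Newton steps suffice, and $w$ moves by at most $8\delta$ in total. In particular $\|w-e\|\le\frac13$ throughout. In Step 3 the choice $l=1$ is always admissible, because

$$
\|D_\kappa z-P(w)\|\le\tfrac14(\kappa^2-1)+\kappa^2\rho_0\le\delta.
$$

Hence the procedure terminates.

*Correctness.* Let $\tilde w$ and $\sigma$ be the scales and slacks of $z$ in Step 2. Then $\tilde w=w+O(\delta)$, $\sigma=e-\tilde w+O(\delta)$ and $E(z,z)=O(\delta^2)$.

Suppose that $h=\sigma$ is returned. The image of $z^*$ in $V(\theta,j)$ has equal centers and slacks $\kappa^{-2j}(e/\omega-e)$. The left side of (3) is nonnegative, so

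$$
\begin{aligned}
\sigma^T(\omega-\tilde w)&\le\kappa^{-2j}\sum_r\Big(\tilde w_r+1-\omega_r-\frac{\tilde w_r}{\omega_r}\Big)+O(\delta^2)\\
&\le\sum_r\big(1-\sqrt{\tilde w_r}\big)^2+O(\delta^2)\ \le\ \tfrac12\|e-\tilde w\|^2+O(\delta^2).
\end{aligned}
$$

Subtracting $\sigma^T(e-\tilde w)=\|e-\tilde w\|^2+O(\delta)$ yields $\sigma^T(\omega-e)\le-\frac1{32}+O(\delta)$. Since $\|\sigma\|\le1$, inequality (6) holds with $\gamma=\delta/2$.

Suppose instead that a point is returned. Its scales are positive. Its slacks are positive multiples of the entries of $\sigma+e=2e-\tilde w+O(\delta)>0$. By Proposition 2.1 its gap is

$$
\mu\big(\tilde w^T(\sigma+e)+E(z,z)\big)\le\mu\big(m+O(\delta\sqrt m)\big)\le\epsilon.
$$

It is therefore a solution of (2).

*The number of iterations.* Let $\bar\theta,\bar j,\bar z$ be the values in the last execution of Step 2. Apply Proposition 2.3 to $T_{\bar\theta}V^0$. Call a real number $j$ *critical* if $j=0$ or if $-j\ln\kappa$ belongs to the resulting set. There are $O(N)$ critical numbers.

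Consider an execution of Step 3, starting with the values $w,\theta,j,z$. Let $\Delta\le j$ be the distance from $j$ to the critical numbers. We claim that

$$
\kappa^{\Delta/2}\ge m/\delta^3\quad\Longrightarrow\quad\rho(w,\theta,j-l)\le\delta\ \text{ for all integers }1\le l\le\Delta/4. \tag{8}
$$

Put $V=V(\bar\theta,j)$ and $\eta=\kappa^{-j}(\theta-\bar\theta)$. The points $z'=T_{-\eta}z$ and $z''=D_{\kappa^{\bar j-j}}\bar z$ both lie in $V$. Their scales are within $\frac12$ of $e$, and their slacks have norm at most $1$. The centers of $z'$ are $\eta+O(\rho_0)$, and those of $z''$ are $O(\rho_0)$. Equation (3) gives $\frac18\|\alpha'-\beta''\|^2\le3$, so $\|\eta\|=O(1)$. Consequently

$$
z'=\big(w,\ (t_i\eta_i,-\lambda_i\eta_i)_i,\ e-w+O(\|\eta\|^2)\big)+O(\rho_0),\qquad\|z'\|=O(\sqrt m). \tag{9}
$$

Assume the hypothesis of (8), and put $\chi=m\kappa^{-\Delta}+\rho_0$. By Proposition 2.3, the vectors $(0,q',0)$ and $(0,0,g')$ lie within $O(\chi)$ of $V-V$. Since $Q$ vanishes on $V-V$ and $\|q'\|=O(1)$, we get $Q(0,q',0)=O(\chi)$. On the other hand, (9) gives

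$$
Q(0,q',0)=-\sum_it_i\lambda_i\|\eta_i\|^2+O(\rho_0).
$$

Hence $\|\eta\|^2=O(\chi)$. Using (9) again, $(w,0,0)$ lies within $O(\chi)$ of $V$, and $(0,0,e-w)$ lies within $O(\chi)$ of $V-V$.

Let $c=\kappa^l$ with $1\le l\le\Delta/4$, so that $c^2\chi\le2\delta^3$. The map $D_c$ has norm $c^2$ and fixes $(w,0,0)$. The map $c^{-2}D_c$ has norm $1$ and fixes $(0,0,e-w)$. Applying them to the two approximations and adding, we find that $P(w)$ lies within $O(c^2\chi)$ of $D_cV$.

Finally, $V(\theta,j-l)=T_{c\eta}D_cV$. The map $T_{c\eta}$ has norm $O(1)$ and moves $P(w)$ by $O(c\|\eta\|)$. Thus

$$
\rho(w,\theta,j-l)=O(c\sqrt\chi)=O(\delta^{3/2})\le\delta,
$$

which proves (8).

Now regard $\delta$ as fixed. Only $O(N\log m)$ levels violate the hypothesis of (8). At any other level, Step 3 decreases $j$ by at least $\Delta/8$. So for each critical number and each integer $r$, there are only $O(1)$ further iterations in which that number is the nearest one and $2^r\le\Delta<2^{r+1}$.

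In total there are $O(N(\log m+\log J))$ iterations. Each solves $O(\log J)$ linear systems of order $O(N)$, and $J=O(U)$. □

### 2.4 Searching for the scales

Put $w_0^*=1$ and $\xi_j=\lfloor\log_2w_j^*\rfloor$ for $j=0,\dots,m$. By (5), $|\xi_j|\le W$.

Let $I\subset\{0,\dots,m\}$ be nonempty. An *oracle for $I$* is a procedure that receives $\zeta\in\mathbf Z^I$. It either ends the whole computation with a solution of (2), or returns an index $j\in I$ with

$$
\xi_j-\zeta_j<\max_{i\in I}(\xi_i-\zeta_i). \tag{10}
$$

Information of this kind also drives Chubanov's method for linear inequalities [8]. We extract it from (6) by online gradient descent [24].

**Proposition 2.5** *There is an oracle for $\{0,\dots,m\}$ that answers each query with $\|\zeta\|_\infty\le2mW$ in $N^{O(1)}(\log W)^2$ operations.*

**Proof:** Put $\pi_j=w_j^*2^{-\zeta_j}$ and $Y=[\frac1{2m+2},1]^{m+1}$. For $y\in Y$, apply Proposition 2.4 with $d_j=y_j2^{\zeta_j}/(y_02^{\zeta_0})$ and $U=O(mW)$. Suppose that it returns a vector $h$. Normalize it so that $\|h\|_1=1$, and put

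$$
h_0=\gamma/m-\sum_{j\ge1}h_j,\qquad c_j=h_j/y_j,\quad j=0,\dots,m.
$$

Since $w_j^*/d_j=(\pi_j/y_j)/(\pi_0/y_0)$, inequality (6) and these definitions give

$$
c^T\pi\le0,\qquad c^Ty=\gamma/m,\qquad\|c\|\le C:=6(m+1).
$$

Starting at $y=e$, repeatedly replace $y$ by the projection $y^+$ of $y-sc$ onto $Y$, where $s=\gamma/(mC^2)$. For every $y'\in Y$,

$$
\|y^+-y'\|^2\le\|y-y'\|^2-s\gamma/m+2s\,c^Ty'.
$$

After $O(m^5)$ steps, the sum $\bar c$ of the vectors $c$ therefore satisfies $\bar c^Ty'>0$ for all $y'\in Y$. It also satisfies $\bar c^T\pi\le0$.

Let $\bar c_j$ be the largest entry of $\bar c$, and let $S$ be the sum of the absolute values of its negative entries. Choose $y'$ minimal on the positive entries and maximal elsewhere. This gives $S<\bar c_j/2$. Hence

$$
\bar c_j\pi_j\le S\max_i\pi_i<\tfrac12\bar c_j\max_i\pi_i.
$$

So $\pi_j<\frac12\max_i\pi_i$, which implies (10). □

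The next proposition removes a block of indices at the price of polynomially many queries. Querying a balanced point of the remaining candidates follows Chen, Li and Yannakakis [7]. The rounding inequality in the proof is discrete midpoint convexity [17].

**Proposition 2.6** *Let $I$ be the disjoint union of nonempty sets $A$ and $B$, with $|B|=b$. Let $\zeta\in\mathbf Z^A$ and $Z=\|\zeta\|_\infty+2W$. An oracle for $A$ can answer $\zeta$ using $O(b^2\log Z)$ queries to an oracle for $I$, each of maximum norm at most $Z$, and $(b\log_2Z)^{O(b)}$ further operations.*

**Proof:** Label the elements of $B$ by $1,\dots,b$, and let the label $0$ stand for all of $A$. Define

$$
\begin{aligned}
\Gamma&=\{\eta\in\mathbf Z^{b+1}:\ \eta_0=0,\ \|\eta\|_\infty\le Z\},\\
S_i(y)&=\{\eta\in\Gamma:\ \eta_i-y_i=\max_{0\le l\le b}(\eta_l-y_l)\},\quad i=0,\dots,b.
\end{aligned}
$$

Let $M=\max_{j\in A}(\xi_j-\zeta_j)$. The unknown vector $\eta^*$ with $\eta_0^*=0$ and $\eta_i^*=\xi_i-M$ for $i\in B$ belongs to $\Gamma$.

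For $y\in\Gamma$, consider the query that equals $\zeta$ on $A$ and $(y_1,\dots,y_b)$ on $B$. Unless the computation ends, the answer is of one of two kinds.

* An index $i\in B$ is returned. Then $\eta^*\notin S_i(y)$.
* An index $j\in A$ is returned. If $\eta^*\in S_0(y)$, then the maximum in (10) equals $M$, so $j$ is a valid answer to $\zeta$.

Start with $X=\Gamma$. While $X$ is nonempty, query a point $y\in\Gamma$ with

$$
|X\cap S_i(y)|\ge|X|/(b+1),\qquad i=0,\dots,b. \tag{11}
$$

Remove $S_i(y)$ from $X$ after an answer $i\in B$. Remove $S_0(y)$ after an answer in $A$. Then $X$ is empty after $O(b^2\log Z)$ rounds.

Let $X'$ be obtained from $\Gamma$ by removing only the sets of the first kind. It contains $\eta^*$. The complement in $\Gamma$ of each $S_i(y)$ is closed under entrywise maxima, so $X'$ has a greatest element $\bar\eta$. This element was removed from $X$ in some round of the second kind, and in that round $\bar\eta\le y$. Thus $X'\subset S_0(y)$. We find a round of the second kind with this inclusion and return its answer, which is valid because $\eta^*\in X'$.

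It remains to find $y$ as in (11) and to test the inclusion. On $\mathbf Z^{b+1}$ consider

$$
F(y)=\sum_{\eta\in X}\max_l(\eta_l-y_l)+\frac{|X|}{b+1}\sum_{l=0}^by_l.
$$

This function is unchanged by adding multiples of $e$, and it is coercive on $\{y_0=0\}$. Let $y$ be a minimizer with $y_0=0$. Lowering $y_i$ by one changes $F$ by $|X\cap S_i(y)|-|X|/(b+1)$, so (11) holds. As all the sets $S_i(y)$ are nonempty, $y$ lies in $\Gamma$.

For integer vectors $a,a'$, the largest entries of $\lceil(a+a')/2\rceil$ and $\lfloor(a+a')/2\rfloor$ add up to $\max_l(a_l+a_l')$. It follows that

$$
F(y)+F(y')\ge F\big(\lceil\tfrac12(y+y')\rceil\big)+F\big(\lfloor\tfrac12(y+y')\rfloor\big).
$$

Hence, with $y_1,\dots,y_{i-1}$ fixed, the minimum of $F$ over $y_{i+1},\dots,y_b$ within $\Gamma$ is a convex sequence in $y_i$. Nested bisection therefore finds a minimizer with $O(\log Z)^b$ evaluations of $F$.

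To evaluate $F(y)$ or to count $X'\setminus S_0(y)$, cut $\Gamma$ by the hyperplanes

$$
\eta_i-\eta_l=y_i'-y_l'\pm\tfrac12,
$$

where $y'$ ranges over $y$ and the earlier queries. There are $O(b^4\log Z)$ hyperplanes in dimension $b$, and hence $(b\log_2Z)^{O(b)}$ cells. We list the cells by inserting one hyperplane at a time and discarding empty ones. On each cell, membership of $X$, $X'$ and $S_0(y)$ is constant, and $\max_l(\eta_l-y_l)$ is affine.

A cell is given by integer bounds on the differences $\eta_i-\eta_l$. To sum a polynomial over it, distinguish at most $b^2$ cases according to which lower bound and which upper bound on $\eta_b$ is the tightest. Break ties by index, and require the range of $\eta_b$ to be nonempty. Each case is a system of the same type in $b-1$ variables. Summing over $\eta_b$ raises the degree of the polynomial by at most one.

By induction, counting the points of a cell, or summing an affine function over it, takes $(2b)^{O(b)}$ operations. □

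**Theorem 2.2** *Given real data satisfying (1), a solution of (2) can be computed deterministically in*

$$
N^{O(1)}\big(k+\log_2\log_2(R/\epsilon)\big)^{O(\sqrt k)}
$$

*operations. The bound does not depend on the subspace $\mathcal L$.*

**Proof:** Partition $\{1,\dots,m\}$ into at most $\lceil\sqrt m\,\rceil$ blocks of size at most $\lceil\sqrt m\,\rceil$. Starting from the oracle of Proposition 2.5, remove the blocks one after another by Proposition 2.6. This gives an oracle for $\{0\}$.

Query this oracle at $\zeta=0$. No index can satisfy (10), so the computation ends with a solution of (2).

Each level of the recursion increases the maximum norm of the queries by at most $2W$. All queries therefore have maximum norm at most $2mW$. Each level multiplies the number of queries by $O(m\log(mW))$, and each query incurs $(m\log_2(mW))^{O(\sqrt m)}$ further operations. Since $m=2k$ and $\log(mW)=O(k+\log\log(R/\epsilon))$, the bound follows. □

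Doubly logarithmic dependence on the accuracy was obtained by Ye [23] for a quadratic objective with a single ball constraint. Splitting the coordinates into blocks is familiar from fixed-point computation [9]. Feodorov and Haslebacher [10] balance queries against time in a similar way, obtaining an exponent close to the square root of the dimension for contractions in the maximum norm.

### 2.5 From high accuracy to exact answers

We return to the notation of $(SOCP)$ and state the main theorem.

**Theorem 2.3** *For rational data of bit length $L$, the following questions can be decided deterministically in $L^{O(\sqrt k)}$ operations.*

1. *Is $(SOCP)$ feasible, and is it bounded below?*
2. *Is its optimal value attained?*
3. *Do $(SOCP)$ and $(SOCD)$ have the same optimal value?*

*More generally, the optimal values of two such problems, with at most $k$ cones each and total bit length $L$, can be compared exactly within this bound. No regularity condition is needed.*

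**Proof:** Call $2^{2^r}$ a *large number* if $r=L^{O(1)}$. It can be computed by $r$ squarings, and it can be described in a formula by $r$ auxiliary variables.

We apply Theorem 2.1 a bounded number of times. Each formula involves only the data and large numbers chosen earlier, so it has length $L^{O(1)}$. In particular, if such a formula holds for all sufficiently large values of a parameter, then it holds at a large number that we can compute.

Let $\nu$ and $\nu'$ be the two optimal values. By Theorem 2.1 there is a large number $\Omega$ with two properties:

* Each finite value among $\nu,\nu'$ has absolute value less than $\Omega$.
* If both values are finite and distinct, then $|\nu-\nu'|>1/\Omega$.

Let $[\,\cdot\,]$ denote truncation to the interval $[-2\Omega,2\Omega]$. To compare the values and to recognize infinite ones, it suffices to compute $[\nu]$ and $[\nu']$ with error less than $1/(4\Omega)$. We describe this for $\nu$, and put $\epsilon=1/(20\Omega)$.

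Let $\nu(B)$ be the optimal value after the constraint $\|x\|\le B$ is added. Then $\nu(B)\to\nu$ as $B\to\infty$. Choose a large number $B$ with $|[\nu(B)]-[\nu]|\le\epsilon$.

Let $\phi(M)$ be the optimal value of

$$
\begin{array}{ll}
\text{minimize} & f^Tx+M\tau\\
\text{subject to} & \|A^ix-b^i\|\le c_i^Tx-d_i+\tau,\quad i=1,\dots,k,\\
& \|Hx-h\|\le\tau,\qquad\|x\|\le B.
\end{array} \tag{12}
$$

The function $\phi$ is nondecreasing and is at most $\nu(B)$. If it stays bounded as $M\to\infty$, then the optimal $\tau$ tends to zero. Every accumulation point of the optimal $x$ is then feasible for $(SOCP)$, with objective value at most $\lim\phi(M)$. Thus $\phi(M)\to\nu(B)$ in all cases. Choose a large number $M\ge k+1$ with $|[\phi(M)]-[\nu(B)]|\le\epsilon$.

Problem (12) has $k+2$ cones and an explicit strictly feasible primal-dual pair. In the primal take

$$
x=0,\qquad\tau=1+\|h\|_1+\sum_i(\|b^i\|_1+|d_i|).
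$$

In the dual, give each of the first $k+1$ cones the vector multiplier $0$ and the scalar multiplier $M/(k+1)$. Give the last cone the vector multiplier $z^0=f-\frac M{k+1}\sum_ic_i$ and the scalar multiplier $1+\|z^0\|_1$. All conic inequalities then hold with margin at least $1$.

A constraint $\|(a_1,a')\|\le c$ becomes a rotated cone under the rational substitution

$$
(t,u,y)=\big(c+a_1,\ a',\ \tfrac12(c-a_1)\big).
$$

For a linear inequality we take $a_1=0$. The multipliers transform by the inverse transpose. In terms of its conic slack vectors, (12) thus has the form of Section 2.2, up to a known constant in the objective. Condition (1) holds with a large number $R$.

Since $\log\log(R/\epsilon)=L^{O(1)}$, Theorem 2.2 computes $\phi(M)$ within $\epsilon$ in $L^{O(\sqrt k)}$ operations. This determines $[\nu]$ within $3\epsilon<1/(4\Omega)$. The comparison of optimal values follows, and with it Questions 1 and 3.

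For Question 2, let $\nu$ be finite. The set of $B\ge0$ with $\nu(B)=\nu$ is a half-line if $\nu$ is attained, and it is empty otherwise. By Theorem 2.1 it suffices to compare $\nu$ with $\nu(B_1)$ for one large number $B_1$. The argument above applies unchanged when $B_1$ occurs in the data. □

By the simulation in [2], these decisions can also be made in time $L^{O(\sqrt k)}$ on a Turing machine with an oracle for the sign of an arithmetic circuit (PosSLP).

For problems with many cones and few variables we use the theory of LP-type problems [11, 12, 15]. An LP-type problem with $k$ constraints and combinatorial dimension at most $D\ge2$ can be solved with an expected number $k^{O(1)}\exp(O(\sqrt{D\log D}))$ of violation tests and basis computations. Each of these involves at most $D+1$ constraints. For cone constraints they are themselves exact cone problems, which Theorem 2.3 now handles.

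**Corollary 2.1** *Feasibility of $(SOCP)$ with rational data can be decided by a randomized algorithm that is always correct and uses an expected number $L^{O(\sqrt n)}$ of operations.*

**Proof:** To a set $G$ of cone constraints, assign the least norm of a point satisfying $G$ and $Hx=h$. Assign $\infty$ if there is no such point. This value is monotone in $G$.

Two nested sets with the same finite value have the same unique minimizer, so the same constraints increase their values. Infinite values cannot increase. The problem is therefore of LP-type. By Helly's theorem its combinatorial dimension is at most $n+1$.

A violation test or a basis computation takes $O(n)$ comparisons of optimal values of problems with $O(n)$ cones. Each comparison costs $L^{O(\sqrt n)}$ operations by Theorem 2.3. □

## 3 $p$-order cone optimization

Consider the pair

$$
\begin{array}{lll}
(POCP) & \text{minimize } c^Tx & \text{subject to } Ax=b,\quad x^i\in C_{p_i}^{n_i},\ i=1,\dots,k,\\[2pt]
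(DOCP) & \text{maximize } b^Ty & \text{subject to } A^Ty+s=c,\quad s^i\in C_{q_i}^{n_i},\ i=1,\dots,k,
\end{array}
$$

where $C_p^{l+1}=\{(r,x)\in\mathbf R\times\mathbf R^l:\ \|x\|_p\le r\}$ and $1/p_i+1/q_i=1$. We assume that each $p_i>1$ is rational, with numerator $a_i$ in lowest terms. The exponent $q_i$ has the same numerator.

The following reformulation is known. It combines the splitting in [3] with the standard tower of geometric means [5]. We include the argument because the number of cones enters our exponent.

**Proposition 3.1** *If $p=a/b>1$ with positive integers $a,b$, then $C_p^{l+1}$ is the projection of a set defined by $O((l+1)\log a)$ second order cone constraints. Their rational data can be computed in polynomial time.*

**Proof:** The inequality $\|x\|_p\le r$ holds exactly when there are $t_j\ge0$ and $y_j\ge|x_j|$ with

$$
\sum_jt_j\le r,\qquad y_j^a\le t_j^b\,r^{a-b}.
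$$

Put $s=\lceil\log_2a\rceil$. The last inequality is equivalent to $y_j^{2^s}\le t_j^b\,r^{a-b}\,y_j^{2^s-a}$.

Expand the three exponents in binary and take the $2^s$th root. The right side becomes a product of at most $3s$ factors, whose exponents are powers of $\frac12$ and sum to one. As long as there is more than one factor, the least exponent occurs at least twice. Replace two such factors, with bases $v$ and $v'$, by a new variable $v''\ge0$ with twice the exponent, and impose $(v'')^2\le vv'$. After fewer than $3s$ replacements a linear inequality remains. □

**Theorem 3.1** *Let the data of $(POCP)$, including the exponents $p_i>1$, be rational of bit length $L$. Put $k'=\sum_in_i\lceil\log_2a_i\rceil$. Feasibility, boundedness and attainment for $(POCP)$ and $(DOCP)$, and equality of their optimal values, can be decided deterministically in $L^{O(\sqrt{k'})}$ operations.*

**Proof:** Reformulate the two problems separately by Proposition 3.1. Each original feasible set is a projection of the new one, so optimal values and attainment are preserved. Now apply Theorem 2.3. The two new problems need not be dual to each other. □

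For a fixed rational $p>1$ and $n=\sum_in_i$ variables, the bound is $L^{O(\sqrt n)}$. The general method of [19] gives $L^{O(n)}$.

## 4 Conclusion

We have shown that, for rational data, infeasibility, non-attainment and duality gaps in second order cone optimization can be recognized exactly in $L^{O(\sqrt k)}$ arithmetic operations. A corresponding bound holds for $p$-order cones with rational exponents. The main step is that a guess of two scales per cone can be turned into a solution, or refuted, with a number of operations polynomial in the dimension and in $\log\log(R/\epsilon)$.

We have not obtained a polynomial bound, a bound on bit complexity, or a result for semidefinite blocks of order three or more. The only superpolynomial part of the deterministic algorithm is the discrete search of Section 2.4. Much faster algorithms have recently been found for mean payoff games and for contractions in the maximum norm; see for example [18, 20]. They have access to all coordinates of a fixed map, whereas (10) supplies a single index, and we have not been able to apply them. A polynomial search procedure for (10) would make every bound in this paper polynomial.
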